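# Newton systems in linear programming (an almost $n^{1/3}$ oracle lower bound for randomized methods on problems with polynomially many constraints)

Claude

*Autonomous unpublished manuscript*

Classical barrier, modified barrier and weighted path-following methods reduce a linear program with constraint matrix $A$ to a sequence of systems $A^{\mathrm T}DA\zeta=h$. We bound the length of this sequence from below for every randomized method that learns $A$ only through exact solutions of such systems and exact products with $A$ and $A^{\mathrm T}$. The positive diagonal weights $D$ are arbitrary, and all other computation is free.

We construct nondegenerate, polynomially conditioned problems with $n$ variables and polynomially many constraints. On them, halving the initial gap once requires $\Omega((n/\log^2n)^{1/3})$ solves or products with $A$. Hence, in this model, no rule for the multipliers, the penalty parameter or the rescaling function can always reach Polyak's "hot" start in a polylogarithmic number of Newton steps.

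*Key words:* Linear programming, modified barrier functions, Newton method, hot start, oracle complexity, randomized methods.

## Introduction

Barrier and multiplier methods for a linear program with $m$ inequalities and $n$ variables spend most of their time on normal systems $A^{\mathrm T}DA\zeta=h$. They differ mainly in how they choose $D$ and $h$. Renegar's method [15] halves the gap in $O(\sqrt m)$ Newton steps. The randomized method of Lee and Sidford [10] replaces $\sqrt m$ by $\sqrt n$, up to logarithmic factors.

Polyak [14] made the Lagrange multipliers part of the weights. For nondegenerate problems he showed that his Newton Modified Barrier Method (NMBM) has a "hot" start, after which $O(\log m)$ Newton steps halve the error. He proposed to use a classical barrier until that point. This raises the question whether a better choice of multipliers, penalty parameters or rescaling functions could make the first phase as cheap as the second.

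The known lower bounds for interior point methods do not answer this question. Todd and Ye [16] treat a class of long-step primal-dual methods. The constructions in [7, 1, 2] apply to methods that stay near a central path. A modified barrier method follows no central path and may leave the feasible set. The oracle bounds in [4, 6, 8] allow arbitrary computation, but they count matrix-vector products and do not allow linear solves.

The purpose of this paper is to prove a polynomial lower bound that allows exact solves and assumes nothing about the trajectory. On problems with $m=n^{O(1)}$, every randomized method with this access to $A$ needs $\Omega((n/\log^2n)^{1/3})$ solves or products with $A$ to halve the gap once. The method may also read any fixed polynomial number of rows of $A$, and may return a slightly infeasible point. We know of no published polynomial lower bound in this model. The result does not reach the upper bound of order $\sqrt n$, and $m$ is a large power of $n$.

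The hard problems hide a path through about $T$ layers of variables. Each link of the path is enforced by rows placed among many redundant ones. Every such row carries about $T$ random positive entries, enough to mask most links from $T$ products with $A$. The masks weaken the links, and layers of width about $T^2$ keep the total weakening small. This gives $n\approx T^3$.

The main difficulty is that an exact solve depends on all rows at once. We show that a masked row can be inserted without changing any answer received so far, and with almost no loss of likelihood.

Several ingredients are borrowed. Hidden chains of constraints are used by Nemirovski [12]. Pointer chasing comes from communication complexity [13] and was applied to streaming linear programming in [3]. Lemma 1 is a form of the uniform sampling argument of Cohen et al. [5].

## 1. Problem formulation and basic assumptions

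Let $A$ be an $m\times n$ matrix of rank $n$ with rows $a_i$, and consider

$$x^*=\operatorname{argmin}\{(p,x)\mid x\in\Omega\},\qquad \Omega=\{x: Ax\ge q\}.\tag{1}$$

We write $e$ for a vector of ones, $e_i$ for a unit vector and $\Pi_V$ for the orthogonal projector onto $V$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm.

As in [14], problem (1) is *nondegenerate* if exactly $n$ constraints are active at $x^*$, their rows are linearly independent, and their multipliers are positive.

A *method* knows $m,n,p,q$ and a point $x^0\in\operatorname{int}\Omega$. It learns about $A$ only through three kinds of calls:

- (O1) $x\mapsto Ax$;
- (O2) $u\mapsto A^{\mathrm T}u$;
- (O3) $(D,h)\mapsto (A^{\mathrm T}DA)^{-1}h$, where $D$ is any positive diagonal matrix.

All answers are exact. Each call, and the output $\hat x$, is an arbitrary Borel function of the previous answers and a random seed. Calls (O1) and (O3) are called *steps*. Calls (O2), which include reading a row of $A$, are counted separately.

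For example, let $r_i(x)=(Ax-q)_i$ and $\Delta=[\operatorname{diag}(kr_i(x)+1)]$. The Newton system for the modified barrier function $(p,x)-k^{-1}\sum u_i\ln(kr_i(x)+1)$ is

$$kA^{\mathrm T}[\operatorname{diag}u_i]\Delta^{-2}A\zeta=A^{\mathrm T}\Delta^{-1}u-p .$$

Finding $\zeta$ and $A\zeta$ takes one call of each kind. Line searches and updates of $u$ and $k$ then need no further calls.

The method *succeeds* if

$$A\hat x\ge q-n^{-2}e,\qquad (p,\hat x-x^*)\le\tfrac12(p,x^0-x^*).\tag{2}$$

Besides the inequalities of Chernoff and Hoeffding, we use the following facts.

**Assertion 1.**

(i) *With probability at least $1-2\exp(-s^2/2)$, all singular values of a standard Gaussian $m\times n$ matrix, $m\ge n$, lie within $\sqrt n+s$ of $\sqrt m$.*

(ii) *For $0<\rho\le1$, the unit sphere of $\mathbb R^n$ has a $\rho$-net with at most $(3/\rho)^n$ points.*

(iii) *Let $\Gamma$ be a standard Gaussian measure and $Q\ge0$ a nonzero polynomial of degree at most $d$. The probability measure proportional to $Q\,\mathrm d\Gamma$ gives each event $E$ probability at most $3^d\,\Gamma(E)^{1/2}$.*

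For (i) and (ii) see [17, Corollary 5.35 and Lemma 5.2]. For (iii), hypercontractivity [9, Chapter 5] gives $\|Q\|_4\le3^{d/2}\|Q\|_2$. Hölder's inequality then gives $\|Q\|_2\le3^d\|Q\|_1$, and the claim follows by Cauchy–Schwarz.

## 2. Layered linear programs

Fix a positive integer $\beta$. The integer $C$ will be chosen large in terms of $\beta$, and $n$ is always large in terms of both. Put

$$T=\Big\lfloor\tfrac1{300}(n/\ln^2n)^{1/3}\Big\rfloor,\quad \ell=20T,\quad K_0=80T,\quad J=\lceil10\log_2n\rceil,\quad K=K_0J,$$

$$\mu=\ln n,\qquad w=\lceil25\ell K\mu\rceil,\qquad \sigma=n^{-5},\qquad M=n^C .$$

Then $(\ell+1)w<n$. We call the coordinates of $\mathbb R^n$ *nodes*. Split them into layers $N_0,\dots,N_\ell$ of size $w$ and a remainder $N_{\ell+1}$.

Choose independent uniform bijections $\pi_j:N_j\to N_{j+1}$ for $0\le j<\ell$, and write $\pi$ for the collection. The pairs $(v,\pi_j(v))$ are the *links* of *stage* $j$. Fix $v_0\in N_0$ and put $v_{j+1}=\pi_j(v_j)$. We call $v_0,\dots,v_\ell$ the *true path*.

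A *decoy* of stage $j$ is a random vector

$$\sum_{s=1}^K\xi_se_{i_s}.\tag{3}$$

Here the indices $i_s$ are uniform in $N_j\cup N_{j+1}$, the coefficients $\xi_s$ are normal with mean $\mu$ and variance 1, and all are independent.

The system $Bx\ge\bar q$ has the following rows.

(a) The inequalities $x_v\ge0$ for all nodes, and $-\sum_{v\in N_j}x_v\ge-1$ for $0\le j\le\ell+1$.

(b) For each $j<\ell$ and $v\in N_j$, a collection of $n$ *pools*. Each pool consists of $M$ independent decoys of stage $j$, with right-hand side 0. In each pool $\alpha$ one row is chosen uniformly, and the vector
$$g_\alpha=e_{\pi_j(v)}-e_v$$
is added to it. This row is *planted*, and the pool *belongs to* the link $(v,\pi_j(v))$.

There are at most $n^2$ pools, so $M\le m\le n^3M$. Let $G$ be an independent standard Gaussian $m\times n$ matrix, and put

$$A=B+\sigma G,\qquad q=\bar q-n^{-2}e,\qquad p=-e_{v_0},\qquad x^0=e/(2n).\tag{4}$$

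Only $A$ is random. Write $x^+$ for the positive part of $x$.

**Assertion 2.** *With probability tending to 1 as $n\to\infty$, problem* (1), (4) *has the following properties.*

(P1) *All entries of $A$ are at most $n$ in absolute value, and*
$$\{x:\|x-x^0\|_\infty\le1/(4n)\}\subset\Omega\subset\{x:\|x\|_\infty\le2\}.$$

(P2) *The problem is nondegenerate.*

(P3) *Every $\hat x$ satisfying* (2) *also satisfies*
$$\hat x_{v_\ell}>\tfrac14,\qquad \sum_{v\in N_\ell}\hat x_v^+<\tfrac32.\tag{5}$$

**Proof.** By Gaussian tail bounds and Chernoff's inequality, the following hold with probability tending to 1:

- all coefficients $\xi_s$ lie in $[1,2\mu]$;
- all entries of $\sigma G$ are at most $n^{-4}$ in absolute value;
- for each link, no node occurs more than $nK/w$ times among the $nK$ indices of its planted rows.

Assume these. The bound on the entries of $A$ follows. Every point of the inner cube in (P1) satisfies $Bx\ge\bar q$ and $\|x\|_1\le n$, so it lies in $\Omega$. The same holds for the indicator vector of the true path, which is orthogonal to every $g_\alpha$. Hence the optimal value is at most $-1$.

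Now let $Ax\ge q-n^{-2}e$. Then $Bx\ge\bar q-\theta e$ with $\theta=2n^{-2}+n^{-4}\|x\|_1$. The rows (a) give $\|x\|_1\le\ell+2+3n\theta$. Therefore $\|x\|_1\le n$ and $\theta\le3n^{-2}$, and

$$\sum_{v\in N_j}x_v^+\le1+(n+1)\theta\le\tfrac54\quad\text{for all } j.$$

This proves (P1) and the second inequality in (5).

Average the $n$ planted rows of the link $(v_j,v_{j+1})$. The average of their decoy parts is supported on two layers and has entries in $[0,2\mu K/w]$. Thus

$$x_{v_{j+1}}\ge x_{v_j}-\frac{5\mu K}{w}-\theta\ge x_{v_j}-\frac1{5\ell}-\theta .$$

Condition (2) gives $\hat x_{v_0}\ge\frac12$. So $\hat x_{v_\ell}\ge\frac3{10}-\ell\theta>\frac14$, which proves (P3).

Finally, $A$ has a density, $p\ne0$, and no component of $q$ is zero. Almost surely, any $n$ rows are independent, no $n+1$ constraints are active at one point, and $p$ lies in the span of no $n-1$ rows. This gives (P2). □

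## 3. Basic theorem

**Theorem 1.** *For every positive integer $\beta$ there is a $C$ such that the following holds for all large $n$. There is a family of problems* (1) *with $n$ variables, $m\le n^{C+3}$ constraints, common data $p,q,x^0$, and properties* (P1) *and* (P2). *Every randomized method that makes at most $n^\beta$ calls* (O2) *and at most*

$$10^{-3}\,(n/\ln^2n)^{1/3}\tag{6}$$

*steps succeeds with probability less than $\frac13$ on some problem of the family.*

**Corollary.** *Suppose a method making at most $n^\beta$ calls* (O2) *has the following "hot" start on every problem of this family, with probability at least $\frac13$. After $N$ steps it is within distance $n^{O(1)}$ of $x^*$, and from then on every $O(\log m)$ steps halve the distance. Then $N=\Omega((n/\log^2n)^{1/3})$.*

Indeed, $O(\log^2n)$ further steps bring it within $n^{-4}$ of $x^*$, and such a point satisfies (2).

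We derive Theorem 1 from a statement about perturbed solves. In an *$\eta$-run*, each call (O3) returns $(A^{\mathrm T}DA)^{-1}(h+\eta\gamma)$ with a fresh standard Gaussian vector $\gamma$.

**Theorem 2.** *Let $C$ be large in terms of $\beta$, and let $n$ be large in terms of both. Consider any deterministic method that makes exactly $T$ steps and at most $n^{\beta+1}$ calls* (O2), *and whose output is determined before step $T$. For every $\eta>0$, its $\eta$-run on the random problem* (4) *satisfies* (5) *with probability at most $0.31$.*

**Proof of Theorem 1.** Fix the seed of the method. We first add dummy calls so that the order of the kinds of calls is fixed in advance. Replace each step by a pair (O1), (O3). Put $n^\beta$ calls (O2) before each pair and after the last pair. Twice the number (6) is less than $T$, so we can finish with dummy steps until there are $T$.

Describe $D$ by the logarithms of its entries. Every call and the output are now Borel maps between Euclidean spaces. By the theorems of Lusin and Tietze, we can replace them by continuous maps so that the exact run on (4) is unchanged with probability at least $0.99$.

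Almost surely $A$ has rank $n$, so the answers depend continuously on the calls. As $\eta\to0$, the output of the $\eta$-run of the continuous method therefore converges almost surely to the output of its exact run. Condition (5) is open. By Fatou's lemma and Theorem 2, the original method satisfies (5) with probability at most $0.32$.

Now average over the seed, and condition on (P1)–(P3). By Assertion 2, the probability of success is less than $\frac13$ for large $n$. The family of all problems (4) satisfying (P1) and (P2) thus contains the required problem. □

Sections 4–7 prove Theorem 2. There $X\lesssim Y$ means $X\le n^{O(1)}Y$, with an exponent that may depend on $\beta$ but not on $C$, $\eta$ or the method. In particular $m\lesssim M$. Once $C$ is large, any fixed positive power of $m$ dominates all such factors.

## 4. Exposed nodes

Let $U$ be an $n\times t$ matrix with rows $U_v$, where $0\le t\le T$. Its columns will approximate the directions in which $A$ has been evaluated.

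Nodes $i_1,\dots,i_{K_0}$ *cover* a node $v$ if $U_v=\sum_sc_sU_{i_s}$ for some $c$ with $\|c\|\le1$. A node $v\in N_j\cup N_{j+1}$ is *exposed* by $U$ at stage $j$ if $K_0$ independent uniform nodes of $N_j\cup N_{j+1}$ cover it with probability less than $\frac12$.

A link of stage $j$ is *hidden* from $U$ if neither of its ends is exposed at stage $j$. Its pools are then also called hidden. For $t=0$ no node is exposed, and appending a column can only enlarge the exposed sets.

**Lemma 1.** *At each stage, at most $w/10$ nodes are exposed.*

**Proof.** Take any $K_0+1$ vectors in $\mathbb R^t$. Let $P$ be the orthogonal projector of $\mathbb R^{K_0+1}$ onto the space of their linear dependencies. Since $\operatorname{tr}(I-P)\le t$, all but at most $2t$ indices $s$ have $P_{ss}\ge\frac12$.

For such $s$, the dependency $Pe_s/P_{ss}$ has $s$th coefficient 1 and squared norm $1/P_{ss}\le2$. So the $s$th vector is covered by the others.

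By exchangeability, $K_0$ uniform nodes fail to cover a further independent uniform node with probability at most $2t/(K_0+1)<1/40$. By Markov's inequality, at most $1/20$ of the $2w$ nodes are exposed. □

Let row $i$ of pool $\alpha$ be the decoy (3). Call it *admissible* for $U$ if there is a $c\in\mathbb R^K$ such that

$$\|c\|\le2,\qquad U^{\mathrm T}\delta_i=0,\quad\text{where}\quad \delta_i=g_\alpha+\sum_sc_se_{i_s}.\tag{7}$$

Take the $c$ of least norm. It depends on the indices of the row but not on its coefficients $\xi$. Also $\|\delta_i\|\le2+2\sqrt K\lesssim1$.

Planting row $i$ and replacing $\xi$ by $\xi+c$ changes the row by $\delta_i$, which $U$ does not see. Let $\psi$ be the density of $\xi$. Put $\Lambda_i=\psi(\xi+c)/\psi(\xi)$ for admissible rows, and $\Lambda_i=0$ for the others.

**Lemma 2.** *Fix $\pi$, $U$ and a pool $\alpha$ hidden from $U$. With probability at least $1-\exp(-2Mn^{-22})$, its decoys satisfy*

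$$M^{-1}\sum_{i\in\alpha}\min\{\Lambda_i,n\}\ge1-4n^{-10}.\tag{8}$$

**Proof.** Split the $K$ indices of a row into $J$ groups of size $K_0$. Each end of the link is covered by some group with probability at least $1-2^{-J}$. If both ends are covered, the difference of the two coefficient vectors satisfies (7). So the row is admissible with probability at least $1-2n^{-10}$.

Given admissible indices, $\mathrm E\Lambda_i=1$. Under the density $\psi(\cdot+c)$, the variable $\ln\Lambda_i$ is normal with mean $\|c\|^2/2$ and variance $\|c\|^2$. Hence

$$\mathrm E[\Lambda_i;\ \Lambda_i>n]\le\exp(-(\ln n-2)^2/8)\le n^{-10}.$$

The terms in (8) are therefore independent, lie in $[0,n]$, and have mean at least $1-3n^{-10}$. Hoeffding's inequality completes the proof. □

## 5. The record of a run

We now keep a record that contains everything the method sees, together with some additional measurements of $A$.

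Put $r=\lceil m^{3/4}\rceil$ and $\rho=m^{-1/16}$. Fix a $\rho$-net $\mathcal N$ as in Assertion 1(ii). To *round* a unit vector $f$ means to draw $\hat f\in\mathcal N$ with probability $\kappa(\hat f\mid f)$ proportional to $\exp(-\|\hat f-f\|/\rho^2)$. This definition gives

$$\Pr\{\|\hat f-f\|>2\rho\}\le|\mathcal N|\exp(-1/\rho),\qquad \frac{\kappa(\hat f\mid f')}{\kappa(\hat f\mid f)}\ge\exp\Big(-\frac{2\|f-f'\|}{\rho^2}\Big).\tag{9}$$

All calls (O2) and their answers are recorded. The steps generate orthonormal vectors $f_1,f_2,\dots$, and we put $V_t=\operatorname{span}(f_1,\dots,f_t)$. Step $t$ is recorded in three parts.

*Part 1.* If the step is a solve $(D_t,h_t)$, put $H_t=A^{\mathrm T}D_tA$. Record $A^{\mathrm T}e_i$ for the $r$ rows with the largest weights, breaking ties by index. Record also $A^{\mathrm T}(D_tAf_s)$ for all $s<t$.

*Part 2.* For a solve, let $\zeta_t=H_t^{-1}(h_t+\eta\gamma)$. For a call (O1), let $\zeta_t$ be its argument. Let $f_t$ be the normalized projection of $\zeta_t$ onto $V_{t-1}^\perp$. If this projection is zero, which for a solve has probability zero, choose a unit vector of $V_{t-1}^\perp$ by a fixed Borel rule. Record only a rounding $\hat f_t$ of $f_t$.

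*Part 3.* Record $\zeta_t$ and $Af_t$. These determine $A\zeta_t$. For a solve, record also $A^{\mathrm T}(D_tA\zeta_t)=H_t\zeta_t$.

Let $\omega_t$ be the record at the end of Part 2 of step $t$, and let $U_t=(\hat f_1,\dots,\hat f_t)$. Thus $\omega_t$ tells us approximately the next direction, before $A$ is evaluated in it.

Fix $t$, and write $\omega=\omega_t$ and $V=V_{t-1}$. Let $Z\subset\mathbb R^m$ be the span of the vectors $u$ for which $A^{\mathrm T}u$ is recorded in $\omega$. Then

$$\dim Z\le n^{\beta+1}+T(r+T+1)\lesssim m^{3/4}.\tag{10}$$

The matrices consistent with the linear measurements in $\omega$ form an affine space $\mathcal A_\omega$. Its direction is $\{E: E=\Pi_{Z^\perp}E\,\Pi_{V^\perp}\}$.

Fix $\pi$ and a set $S$ of pools. Let $\Pr_S$ describe the $\eta$-run when rows are planted only in the pools of $S$. Let $Y$ denote the indices, coefficients and planted positions that determine $B$. Write $\varphi_\sigma$ for the centered Gaussian density with covariance $\sigma^2I$.

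**Lemma 3.** *There is a $\sigma$-finite measure $\lambda_t$, independent of $\pi$, $S$ and $Y$, such that the joint law of $(\omega,A)$ given $Y$ is*

$$\varphi_\sigma(A-B)\,W_\omega(A)\;\mathrm dA\;\lambda_t(\mathrm d\omega),\qquad A\in\mathcal A_\omega.\tag{11}$$

*Here $\mathrm dA$ is Lebesgue measure on $\mathcal A_\omega$, and*

$$W_\omega(A)=\mathrm E_\gamma\,\kappa(\hat f_t\mid f_t)\prod_{s<t,\ s\text{ a solve}}\det H_s .$$

**Proof.** Let $y$ list the roundings $\hat f_s$ for $s\le t$ and the solutions $\zeta_s$ of the solves $s<t$. Given $A$ and the past, such a $\zeta_s$ has density $\det H_s\,\varphi_\eta(H_s\zeta_s-h_s)$. So the joint density of $(A,y)$ is $\varphi_\sigma(A-B)W_\omega(A)$ multiplied by

$$\prod_{s<t}\kappa(\hat f_s\mid f_s)\prod_{s<t,\ s\text{ a solve}}\varphi_\eta(H_s\zeta_s-h_s).$$

Because of Part 3, this last factor is a function of $\omega$.

For fixed $y$, the rest of the record is a finite sequence of linear measurements of $A$, each chosen from the preceding outcomes. Apply Fubini's theorem to one measurement at a time. It represents Lebesgue measure on the space of matrices as a mixture of the Lebesgue measures on the spaces $\mathcal A_\omega$. The mixing measure depends only on $y$ and the method. Multiplying it by the last factor and integrating over $y$ gives $\lambda_t$. □

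Call $(Y,A,\omega)$ *regular* for $S$ if the following conditions hold.

- (R1) $\|G\|\le\sqrt m+\sqrt n+m^{1/4}$ and $\|A\|_F^2\lesssim m$.
- (R2) Every set $I$ of $r$ rows satisfies $\lambda_{\min}\big(\sum_{i\in I}a_ia_i^{\mathrm T}\big)\gtrsim m^{1/4}$.
- (R3) $\|\Pi_ZG\,\Pi_{V^\perp}\|_F^2\lesssim m^{3/4}$.
- (R4) $\|\hat f_s-f_s\|\le2\rho$ for all $s<t$.
- (R5) Inequality (8) holds with $U=U_{t-1}$ for every pool $\alpha\notin S$ hidden from $U_{t-1}$.

The implied factors are those obtained in the next proof.

**Lemma 4.** *For all $\pi$, $S$ and $t\le T$, regularity fails with $\Pr_S$-probability at most $\exp(-m^{1/20})$.*

**Proof.** Apply Assertion 1(i) with $s=m^{1/4}$ to $G$, and to the vector of all centered decoy coefficients. This gives (R1) outside probability $4\exp(-\sqrt m/2)$.

Condition (R4) follows from (9). Condition (R5) follows from Lemma 2 by a union bound over the pools and the at most $(3/\rho)^{nT}$ possible matrices $U_{t-1}$.

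For (R2), put $\tau=\sigma r/(16m)$. Given $Y$ and a fixed unit vector $x$, the events $|(a_i,x)|\le2\tau$ are independent. Each has probability at most $2\tau/\sigma=r/(8m)$. So at most $r/4$ of them occur, outside probability $\exp(-r/24)$. Take a union bound over an $m^{-2}$-net.

By (R1), moving $x$ by at most $m^{-2}$ changes every $(a_i,x)$ by less than $\tau$. Hence, for every unit $x$, any $r$ rows include at least $r/2$ with $|(a_i,x)|>\tau$. This proves (R2), since $r\tau^2\gtrsim m^{1/4}$.

For (R3), put $n'=n-\dim V$ and $G_0=\Pi_{Z^\perp}G\,\Pi_{V^\perp}$. The matrix $G_0$ ranges over a space of dimension $\nu=n'(m-\dim Z)$. Condition on $Y$ and on all of $\omega$ except $\hat f_t$. By Lemma 3, the law of $G_0$ is then a standard Gaussian measure weighted by $\prod\det H_s$. This weight is a nonnegative polynomial of degree at most $2nT$.

By Assertion 1(i) and (iii), $\|G_0\|_F\ge\sqrt\nu-1-m^{1/4}$ outside probability $2\cdot3^{2nT}\exp(-\sqrt m/4)$. With (R1) and (10) we obtain

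$$\begin{aligned}\|\Pi_ZG\,\Pi_{V^\perp}\|_F^2&=\|G\,\Pi_{V^\perp}\|_F^2-\|G_0\|_F^2\\&\le n'(\sqrt m+\sqrt n+m^{1/4})^2-(\sqrt\nu-1-m^{1/4})^2\lesssim m^{3/4}.\end{aligned}$$

For large $C$, the failure probabilities add up to at most $\exp(-m^{1/20})$. □

## 6. Planting a hidden row

By Lemma 3, the density of $\omega=\omega_t$ under $\Pr_S$ is

$$P_{t,S}(\omega)=\mathrm E_Y\int_{\mathcal A_\omega}\varphi_\sigma(A-B)\,W_\omega(A)\,\mathrm dA.\tag{12}$$

It depends on $\pi$ only through the links to which the pools of $S$ belong. Let $b_{t,S}(\omega)$ be the part of (12) contributed by triples that are not regular.

**Lemma 5.** *If $\alpha\notin S$ is hidden from $U_{t-1}$, then*

$$P_{t,S\cup\{\alpha\}}(\omega)\ge(1-n^{-9})\big(P_{t,S}(\omega)-b_{t,S}(\omega)\big).$$

**Proof.** (a) *Change of variables.* Fix $\omega$. For a row $i\in\alpha$ that is admissible for $U_{t-1}$, put

$$z_i=\Pi_{Z^\perp}e_i,\qquad\bar\delta_i=\Pi_{V^\perp}\delta_i,\qquad A_i=A+z_i\bar\delta_i^{\mathrm T},\qquad B_i=B+e_i\delta_i^{\mathrm T}.$$

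The map $A\mapsto A_i$ is a translation of $\mathcal A_\omega$. It depends on $\omega$ and the indices of row $i$, but not on $A$ or the coefficients of that row.

Write (12) for $S\cup\{\alpha\}$ as an average over the position $i$ of the new planted row. Discard the inadmissible indices. In the remaining terms, substitute $\xi+c$ for the coefficients of row $i$, and $A_i$ for $A$. We obtain

$$P_{t,S\cup\{\alpha\}}(\omega)\ge\mathrm E_Y\int_{\mathcal A_\omega}\Big(M^{-1}\sum_{i}\Lambda_iR_i\Big)\varphi_\sigma(A-B)W_\omega(A)\,\mathrm dA,\tag{13}$$

where $Y$ has its law under $\Pr_S$ and

$$R_i=\frac{\varphi_\sigma(A_i-B_i)\,W_\omega(A_i)}{\varphi_\sigma(A-B)\,W_\omega(A)}.$$

Here and below, sums over $i$ run over the admissible rows of $\alpha$. It suffices to show that the bracket in (13) is at least $1-n^{-9}$ at every regular triple.

(b) *The Gaussian factor.* We have $A_i-B_i=\sigma G-F_i$, where

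$$F_i=e_i(\Pi_V\delta_i)^{\mathrm T}+(\Pi_Ze_i)\bar\delta_i^{\mathrm T}.$$

The Gaussian factor of $R_i$ is $\exp\big((G,F_i)/\sigma-\|F_i\|_F^2/(2\sigma^2)\big)$. Since $U_{t-1}^{\mathrm T}\delta_i=0$, condition (R4) gives $\|\Pi_V\delta_i\|\lesssim\rho$. Therefore

$$\|F_i\|_F\lesssim\rho+\|\Pi_Ze_i\|,\qquad |(G,F_i)|\lesssim\rho\|G^{\mathrm T}e_i\|+\|\Pi_{V^\perp}G^{\mathrm T}\Pi_Ze_i\|.$$

By (10), (R1) and (R3),

$$\sum_i\big(\|F_i\|_F^2+(G,F_i)^2\big)\lesssim\rho^2m+m^{3/4}\lesssim m^{7/8}.\tag{14}$$

(c) *The determinants.* Let $s\le t$ be a solve, and let $d_s$ be the $r$th largest entry of $D_s$. By (R2), $\lambda_{\min}(H_s)\gtrsim d_sm^{1/4}$. By Part 1, vectors of $Z^\perp$ vanish on the $r$ heaviest rows, so $\|D_s\Pi_{Z^\perp}\|\le d_s$.

Replacing $A$ by $A_i$ adds to $H_s$ the matrix

$$E_{si}=A^{\mathrm T}D_sz_i\bar\delta_i^{\mathrm T}+\bar\delta_iz_i^{\mathrm T}D_sA+(z_i,D_sz_i)\,\bar\delta_i\bar\delta_i^{\mathrm T}.$$

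Thus $\|E_{si}\|\lesssim\|A^{\mathrm T}D_s\Pi_{Z^\perp}e_i\|+d_s$, and (R1) gives $\sum_i\|E_{si}\|^2\lesssim d_s^2m$. Put $\varepsilon_{si}=\|E_{si}\|/\lambda_{\min}(H_s)$. Then, whatever the weights,

$$\sum_i\varepsilon_{si}^2\lesssim m^{1/2}.\tag{15}$$

If $\varepsilon_{si}\le\frac14$, then $\det(H_s+E_{si})\ge(1-n\varepsilon_{si})\det H_s$.

(d) *The next direction.* If step $t$ is a call (O1), then $f_t$ is the same for all $A\in\mathcal A_\omega$. Suppose that it is a solve, and that $\varepsilon_{ti}\le\frac14$.

By Part 1, $D_tAV\subset Z$. Hence $E_{ti}$ vanishes on $V$. For the same $\gamma$, let $\zeta$ and $\zeta'$ be the solutions for $A$ and $A_i$. Then

$$\zeta'-\zeta=-(H_t+E_{ti})^{-1}E_{ti}\,\Pi_{V^\perp}\zeta,$$

so $\|\zeta'-\zeta\|\le2\varepsilon_{ti}\|\Pi_{V^\perp}\zeta\|$. The two normalized projections onto $V^\perp$ therefore differ by at most $4\varepsilon_{ti}$. By (9), the rounding factor in $W_\omega$ is multiplied by at least $\exp(-8\varepsilon_{ti}/\rho^2)$.

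(e) *Summation.* Put

$$\chi_i=\frac{\|F_i\|_F+|(G,F_i)|}{\sigma}+(n+\rho^{-2})\sum_{s\le t,\ s\text{ a solve}}\varepsilon_{si}.$$

By (14) and (15), $\sum_i\chi_i^2\lesssim m^{7/8}$. For large $C$, all but at most $n^{-11}M$ admissible rows therefore have $\chi_i\le n^{-11}$. For these rows, (b)–(d) give $R_i\ge1-11\chi_i\ge1-n^{-10}$.

The exceptional rows contribute at most $n^{-10}$ to the left side of (8). By (R5), the bracket in (13) is at least $(1-5n^{-10})(1-n^{-10})\ge1-n^{-9}$. □

Let $b_t=\sum_Sb_{t,S}$. There are at most $2^{n^2}$ sets $S$, so Lemma 4 gives $\int b_t\,\mathrm d\lambda_t\le n^{-7}$ for large $C$. Applying Lemma 5 at most $n^2$ times, we obtain

$$P_{t,S'}(\omega)\ge(1-n^{-7})P_{t,S}(\omega)-b_t(\omega)\tag{16}$$

whenever $S\subset S'$ and all pools of $S'\setminus S$ are hidden from $U_{t-1}$. This inequality holds pointwise, so $S$ and $S'$ may depend on $\omega$.

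## 7. Following the true path

Define sets of *open* links as follows. Put $O_0=\emptyset$. Obtain $O_t$ from $O_{t-1}$ by adding

- every link that is not hidden from $U_t$, and
- the first link of the true path that is not in $O_{t-1}$, if there is one.

The set $O_t$ is a function of $\pi$ and $\omega_t$. By Lemma 1, it has at most $w/10+1\le w/5$ links in each stage.

For a fixed record, if $\pi'$ contains all links of $O_t(\pi)$, then $O_t(\pi')=O_t(\pi)$. This follows by induction on $t$, since in each stage every node lies on exactly one link. Let $S_t$ be the set of pools belonging to $O_t$.

The *real* law of $(\pi,\omega_t)$ has $\pi$ uniform, and $\omega_t$ has the density $P_t=P_{t,S}$ with $S$ the set of all pools. Define the *ideal* measure by replacing $P_t$ with

$$Q_t(\omega)=P_{t,S_{t-1}}(\omega),\qquad S_{t-1}=S_{t-1}(\pi,\omega).$$

**Lemma 6.** *Let $t\le T$.*

(i) *For every $\pi$, we have $\int|P_t-Q_t|\,\mathrm d\lambda_t\le n^{-6}$.*

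(ii) *Under the ideal measure, given $\omega_t$ and $O_{t-1}$, the collection $\pi$ is uniform among those containing $O_{t-1}$.*

**Proof.** (i) Let $I_t=\int Q_t\,\mathrm d\lambda_t$. Then $I_1=1$. The set $S_t$ is already determined by $\omega_t$, so

$$I_{t+1}=\sum_S\Pr\nolimits_S\{S_t=S\}=\int P_{t,S_t}\,\mathrm d\lambda_t .$$

All pools outside $S_{t-1}$ are hidden from $U_{t-1}$. Thus (16) gives $I_{t+1}\ge(1-n^{-7})I_t-n^{-7}$, and hence $I_t\ge1-2Tn^{-7}$.

Again by (16), $P_t\ge(1-n^{-7})Q_t-b_t$. This gives $I_t\le2$ and $\int(Q_t-P_t)^+\mathrm d\lambda_t\le3n^{-7}$. Finally,

$$\int|P_t-Q_t|\,\mathrm d\lambda_t=1-I_t+2\int(Q_t-P_t)^+\mathrm d\lambda_t\le(2T+6)n^{-7}\le n^{-6}.$$

(ii) For fixed $\omega_t$, the collections $\pi$ with a given value of $O_{t-1}$ are exactly those that contain these links. The value $Q_t(\omega_t)$ is the same for all of them. □

**Proof of Theorem 2.** Let $L_t$ be the number of links in the longest initial part of the true path that lies in $O_t$. A single step can increase $L_t$ greatly, because the true path may run into a path that was opened earlier. We bound the total length of these jumps.

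Suppose $L_{t-1}=j<\ell$. Let $\Phi_t$ be the set of nodes of $N_{j+1}$ that are entered by no link of $O_{t-1}$. Then $|\Phi_t|\ge4w/5$. For $u\in\Phi_t$, let $l_t(u)$ be the number of links in the longest path of $O_t$ starting at $u$. Put $X_t=\sum_{u\in\Phi_t}l_t(u)$. If $L_{t-1}=\ell$, put $X_t=0$.

When $j<\ell$, we have

$$L_t-L_{t-1}=1+l_t(v_{j+1}).$$

The numbers $l_t(u)$ are determined by $\omega_t$, $O_{t-1}$ and the bijections of the stages after $j$. Given these, $v_{j+1}$ is uniform on $\Phi_t$ under the ideal measure, by Lemma 6(ii). So the function

$$L_t-L_{t-1}-1-\frac{5X_t}{4w}$$

has a nonpositive ideal integral. Its absolute value is at most $2\ell$. By Lemma 6(i), under the real law,

$$\mathrm E(L_t-L_{t-1})\le1+\frac5{4w}\mathrm EX_t+2\ell n^{-6}.\tag{17}$$

No link is counted twice in $\sum_tX_t$. For a fixed $t$ the counted paths are disjoint. Suppose a link were counted at time $t$ from $u$, and at a later time $t'$ from $u'$. The sequence $L_t$ increases strictly until it reaches $\ell$, so $u'$ lies in a later layer than $u$.

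Since the $\pi_j$ are bijections, $u'$ lies on the path of $O_t$ from $u$ to the counted link. The link entering $u'$ then belongs to $O_t\subset O_{t'-1}$. This contradicts $u'\in\Phi_{t'}$.

Thus $\sum_tX_t\le|O_T|\le\ell w/5$. Summing (17), we obtain

$$\mathrm EL_{T-1}\le T+\tfrac14\ell+2T\ell n^{-6}=(0.3+2Tn^{-6})\,\ell .$$

Hence $\Pr\{L_{T-1}=\ell\}\le0.3+2Tn^{-6}$.

It remains to consider the case $L_{T-1}=j<\ell$. The output $\hat x$ is a function of $\omega_T$. Under the ideal measure, condition on $\omega_T$, $O_{T-1}$ and all bijections except $\pi_j$. Then $v_{j+1}$ is uniform on at least $4w/5$ nodes, and therefore so is $v_\ell$.

For a given $\hat x$, at most five values of $v_\ell$ satisfy (5). The ideal measure has mass at most 2. By Lemma 6(i), the real probability of (5) is at most

$$0.3+2Tn^{-6}+\frac{25}{2w}+n^{-6}\le0.31$$

for large $n$. No estimate depended on $\eta$ or on the method. The theorem is proved. □

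## 8. Some concluding remarks

Theorem 1 shows that, for methods built on the calls (O1)–(O3), the two phases in [14] cannot be merged into one fast phase. The problems constructed here are nondegenerate, so they lie in the class covered by the hot start theory. Yet the worst-case cost of the first halving is polynomial in $n$, while $\log m=O(\log n)$. The multipliers, the penalty parameter and the rescaling function only affect the arguments of the calls, and the proof allows arbitrary arguments.

The theorem has three limitations.

- It is an oracle bound. It does not cover methods that inspect all entries of $A$ or are given the matrices $A^{\mathrm T}DA$ themselves.
- The planted rows must be rare, so $m$ is a large power of $n$. The proof gives nothing for $m=O(n)$, and we have not tried to improve the constants.
- A gap remains between the exponent $\frac13$ and the exponent $\frac12$ of [10].

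In the present construction the exponent comes from three requirements: $K$ exceeds the number of steps, $w$ exceeds $K\ell$, and $n$ exceeds $w\ell$. A larger exponent would need a different way to hide the links.
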